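# Echo State Networks Without the Echo State Property: From Primacy and Recency to a Sharp Learning Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear Echo State Network (ESN) that is restarted on every finite sequence is well defined at any spectral radius. We determine what a Gaussian ESN learns when that radius exceeds one, in a teacher–student model where width, sample size and sequence length grow together. Two effects appear: (i) the unstable modes store the *oldest* inputs, and no fixed ridge penalty suppresses them; (ii) on the *newest* inputs of a long sequence, every unstable reservoir acts as a rescaled critical one. The second effect contradicts the prediction of the infinite-width kernel. We obtain the limiting risk in closed form at every spectral radius, together with the optimally regularized risk. Learning remains possible beyond stability, up to an explicit threshold. For long sequences and as many neurons as samples, the threshold is at spectral radius $\sqrt{1+\mathrm{SNR}}$.

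## 1. Introduction

An ESN feeds a sequence to a fixed random recurrence and trains only a readout of the state. The usual design requirement is the echo state property, which says that the state forgets the remote past [2]. For a linear reservoir, it means a spectral radius below one.

Random matrix theory describes the performance of stable linear ESNs precisely [3]. The closest work to ours is that of Moahker, Tiomoko, Louart and Liao [1]. They train a ridge readout on the final states of independent sequences of length $T$, and compute its risk from a diagonal kernel with geometric weights of ratio $\varphi\le1$. Large-width kernels are derived in [4] for fixed context lengths, and for complete histories under stability.

Such kernels have limited validity. At spectral radius one, signal energies leave their infinite-width values once $T$ is of the order of the square root of the width [5, 6]. The underlying Krylov matrices are also severely ill conditioned [7]. These results do not say what a trained readout can recover from an exploding state.

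In the model of [1], sequences are finite and the state is reset, so nothing forces the reservoir to be stable. We therefore ask: **what does the ESN learn when $\varphi>1$?** To our knowledge, this question has not been studied. A preference for early inputs has been observed in trained state-space models [8], whereas the recurrence here is untrained.

**Contributions.**

1. We identify the inputs that a Gaussian reservoir retains at every $\varphi>0$, and the kernel that replaces the infinite-width one.
2. We derive the limiting bias and variance for the realized reservoir, with no upper bound on the sequence length.
3. We find the optimally regularized risk and the exact point at which learning becomes impossible.

**Notation.** Time is indexed by lag, so coordinate $0$ is the newest input. We identify $\mathbb R^T$ with the first $T$ coordinates of $\ell^2$ and write $v_{[T]}$ for truncation. The coordinate projections onto the $\lfloor an\rfloor$ oldest and newest lags are $\Pi_a$ and $\Pi'_a$ (all lags, if there are fewer). Limits of random quantities are in probability, and "w.h.p." means with probability tending to one. Constants $c,C>0$ do not depend on $n$.

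## 2. Problem Setup and Assumptions

**Definition 1 (Teacher).** The input is $u\sim\mathcal N(0,\Sigma_T)$ in $\mathbb R^T$. The label is $y=\theta_*^\top u+\epsilon$, where $\epsilon$ is independent centered noise of variance $\sigma^2>0$.

**Definition 2 (Gaussian Linear ESN).** Fix $\varphi>0$. Let $W\in\mathbb R^{n\times n}$ have i.i.d. $\mathcal N(0,\varphi/n)$ entries, and let $w$ be an independent uniform unit vector. Starting from zero, the update $x\mapsto Wx+w\cdot(\text{input})$ ends in the state
$$z=Su,\qquad S=[\,w,\ Ww,\ \dots,\ W^{T-1}w\,].$$

The spectral radius of $W$ tends to $\sqrt\varphi$. Asymptotically, a fraction $(1-1/\varphi)_+$ of its eigenvalues lies outside the unit disc.

**Training by ridge regression.** Given $N$ independent pairs, the readout $\hat w$ minimizes $\frac1N\sum_i(y_i-v^\top Su_i)^2+\lambda\|v\|^2$ over $v\in\mathbb R^n$.

**Definition 3 (Out-of-Sample Risk).** For a fresh pair $(u',y')$,
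$$\mathcal R(\lambda)=\mathbb E\big[(\hat w^\top Su'-y')^2\mid W,w\big]=\sigma^2+\mathcal B^2+\mathcal V,$$
where $\mathcal V$ is the contribution of the training noise. The reservoir is not averaged out.

**Assumption 1 (Growth Rates).** As $n\to\infty$, we have $n/N\to\gamma\in(0,\infty)$, $T\to\infty$ and $T/n\to\tau\in[0,\infty]$.

**Assumption 2 (Fixed Task).** We have $\theta_*=\theta_{[T]}$ for a fixed $\theta\in\ell^2$. The matrix $\Sigma_T$ is the leading block of a fixed operator $\Sigma$ on $\ell^2$ with $cI\preceq\Sigma\preceq CI$.

This covers geometrically decaying teachers, and stationary inputs whose spectral density is bounded above and below. We set $\mathrm{SNR}=\theta^\top\Sigma\theta/\sigma^2$. Both assumptions hold throughout.

## 3. Main Theoretical Results

Let $G=S^\top S$ and $M_\kappa=G(G+\kappa)^{-1}$. For white inputs and unlimited data, a readout with penalty $\kappa$ learns the filter $M_\kappa\theta_*$, so $M_\kappa$ describes the usable memory. Define
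$$p=\min\{\tau,\ (1-1/\varphi)_+\},\qquad \alpha=\gamma p,\qquad K=\operatorname{diag}\big((1-p)^{t+1}\varphi^t\big)_{t\ge0}.$$
There are three regimes.

| Regime | $p$ | $K_{tt}$ |
|---|---|---|
| $\varphi\le1$ | $0$ | $\varphi^t$ |
| $\varphi>1,\ \tau<1-1/\varphi$ | $\tau$ | $(1-\tau)^{t+1}\varphi^t$ |
| $\varphi>1,\ \tau\ge1-1/\varphi$ | $1-1/\varphi$ | $1/\varphi$ |

**Theorem 1 (Primacy and Recency).** Fix $\kappa>0$.

(i) For each $a\in(0,p)$, w.h.p. $\|(I-M_\kappa)\Pi_a\|\le e^{-cn}$. Moreover,
$$\tfrac1n\operatorname{tr}M_\kappa\to p,\qquad \tfrac1n\|M_\kappa-\Pi_p\|_F^2\to0 .$$

(ii) For each $v\in\ell^2$, $(G+\kappa)^{-1}v_{[T]}\to(K+\kappa)^{-1}v$ in norm.

Thus all but $o(n)$ of the usable dimensions hold the oldest $pn$ inputs. Recent inputs remain accessible, through the kernel $K$.

*Outline of the proof.* Part (i) follows from interpolation at the unstable eigenvalues. For (ii), we bound the resolvent from below by shortening the sequence, using an exact formula for $\mathbb E\,G^{-1}$. We bound it from above by discarding the unstable invariant subspace. The two bounds meet. Appendix A gives the full proof.

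To state the risk, put
$$b(\kappa)=\big\|\kappa\,(\Sigma^{1/2}K\Sigma^{1/2}+\kappa)^{-1}\Sigma^{1/2}\theta\big\|^2 .$$
Since $K$ is injective, the spectral theorem shows that $b$ increases from $0$ to $\theta^\top\Sigma\theta$ on $(0,\infty)$.

**Theorem 2 (Bias and Variance at Every Spectral Radius).** Fix $\lambda>0$. If $\alpha<1$, then
$$\mathcal B^2\to\frac1{1-\alpha}\,b\Big(\frac{\lambda}{1-\alpha}\Big),\qquad \mathcal V\to\frac{\sigma^2\alpha}{1-\alpha}.$$
If $\alpha\ge1$, then $\mathcal V\to\infty$.

These expressions have the form familiar from ridge regression [1, 13]. The new content lies in the values of $\alpha$ and $K$, and in the divergence for all $\alpha\ge1$. The concentration hypothesis of [1] fails here, because $\|S\|$ can be exponentially large. Appendix B therefore proves the theorem and its corollaries directly.

**Corollary 1 (White Inputs and Long Sequences).** Let $\Sigma=I$, $\varphi\ge1$, $\tau\ge1-1/\varphi$ and $\alpha=\gamma(1-1/\varphi)<1$. Then
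$$\mathcal R(\lambda)\to\frac1{1-\alpha}\left[\sigma^2+\|\theta\|^2\Big(\frac{\varphi\lambda}{1-\alpha+\varphi\lambda}\Big)^2\right].$$
Suppose we add to $\theta_*$ an independent random long-memory component $\vartheta$, with $\|\vartheta\|\le C$ and $\mathbb E\,\vartheta\vartheta^\top\preceq (C/n)I$. Then, up to $o(1)$, the risk given $\vartheta$ is the same expression with $\|(I-\Pi_p)\vartheta\|^2$ added inside the bracket.

**Corollary 2 (Optimal Regularization and Learning Threshold).** For every $\varphi>0$, with the convention $1/0=\infty$,
$$\inf_{\lambda>0}\mathcal R(\lambda)\to\sigma^2\min\Big\{\frac1{(1-\alpha)_+},\ 1+\mathrm{SNR}\Big\}.$$
The tuned ESN therefore has a smaller limiting risk than the zero predictor if and only if
$$\gamma\min\{\tau,(1-1/\varphi)_+\}<\frac{\mathrm{SNR}}{1+\mathrm{SNR}}.$$

The infimum is taken before the limit, so it allows penalties that depend arbitrarily on $n$ and on the reservoir. Below the threshold, the optimal value is approached by small fixed penalties. Above it, the optimal value is approached by shrinking the readout to zero.

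## 4. Insights

### 4.1 Why Does the Infinite-Width Kernel Fail?

For every $\varphi$, each fixed entry of $G$ converges to the corresponding entry of $\operatorname{diag}(\varphi^t)$ (Lemma 1 with fixed $T$). Learning depends on the resolvent of $G$, however, and this converges to the resolvent of $K$.

To read a recent input, the readout must cancel the exponentially large echoes of old ones. On long sequences, this confines it to the orthogonal complement of the unstable subspace. That complement has dimension about $n/\varphi$ and carries weights of variance $\varphi/n$, which is exactly the critical scaling. It receives a fraction $1/\varphi$ of the input energy, so $K=I/\varphi$. In particular, the first limit in Corollary 1 depends on the teacher only through its norm.

### 4.2 What Is Remembered Without Regularization?

Let $M_0$ be the orthogonal projection onto the row space of $S$.

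**Proposition 1 (Two Memory Windows).** If $\varphi>1$ and $\tau>1$, then
$$\tfrac1n\big\|M_0-\Pi'_{1/\varphi}-\Pi_{1-1/\varphi}\big\|_F^2\to0 .$$

The state holds the newest $n/\varphi$ and the oldest $n(1-1/\varphi)$ inputs, and loses the middle of the sequence. A fixed penalty shrinks the first window to size $o(n)$ and leaves the second intact.

This explains why the limiting variance does not depend on $\lambda$. As $T$ grows, it follows the least-squares curve $\sigma^2T/(N-T)$ until $T=n(1-1/\varphi)$, and then stays constant. If $T$ reaches $N$ first, the variance diverges, and it also diverges at all larger lengths.

### 4.3 When Does an Unstable ESN Outperform Ridge Regression?

Take white inputs, $n=N$, $T/N\to\infty$ and $\varphi>1$. Ridge regression on raw inputs returns a vector in a uniformly random $N$-dimensional subspace. Its risk is therefore at least $\sigma^2+(1-N/T)\|\theta_*\|^2$, which tends to $\sigma^2(1+\mathrm{SNR})$. By Corollary 2, the tuned ESN attains
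$$\sigma^2\min\{\varphi,\ 1+\mathrm{SNR}\}.$$
It wins for every spectral radius below $\sqrt{1+\mathrm{SNR}}$, although its state explodes.

## 5. Concluding Remarks

On finite sequences, the statistical cost of instability is one unpenalized parameter for each unstable mode that the sequence excites. The remaining modes still learn the recent past. Our results assume Gaussian weights and inputs, and exact arithmetic on states that may be exponentially large. Other weight distributions and the effect of finite precision remain open.

## Appendix A. Proofs of Theorem 1 and Proposition 1

We use three known facts.

**(F1)** [14, Theorem 6]. W.h.p., the fraction of eigenvalues of $W$ in any disc differs by at most $n^{-1/4}$ from the mass of that disc under the uniform law on $\{|z|\le\sqrt\varphi\}$. The empirical spectral law converges weakly to this uniform law.

**(F2)** [15, Theorem 1.9], with the standard norm bound. W.h.p., $\|W\|\le3\sqrt\varphi$ and all eigenvalue gaps exceed $n^{-10}$.

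**(F3)** [16]. There is a real Schur form $W=O(D+U)O^\top$, ordered by decreasing eigenvalue modulus, with the following law. The matrix $D$ is block diagonal. Its blocks $D_i$ are real eigenvalues or matrices $\left(\begin{smallmatrix}x&\beta\\-\beta'&x\end{smallmatrix}\right)$ with $\beta\ge\beta'>0$ and eigenvalues $x\pm iy$. Given $D$, the entries of $U$ above the blocks are i.i.d. $\mathcal N(0,\varphi/n)$, and the others vanish. Given the eigenvalues, each $\delta=\beta-\beta'$ has density proportional to $\delta(\delta^2+4y^2)^{-1/2}e^{-n\delta^2/2\varphi}$.

The middle factor in this density is decreasing, so $\mathbb P(\delta>s)\le e^{-ns^2/2\varphi}$. Hence, uniformly in $i$, the block $D_i$ is within $o(1)$ of a real normal block with the same eigenvalues.

Below, $J$ denotes the shift $e_t\mapsto e_{t+1}$.

### A.1 Short sequences

The first lemma uses the Gaussian Arnoldi model, which is applied to GMRES in [9].

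**Lemma 1.** For $T\le n-2$, the matrix $\mathbb E\,G^{-1}$ is diagonal, with
$$\mathbb E\,(G^{-1})_{tt}=\frac{n-2}{n-T-1}\prod_{i=1}^t\frac{n}{\varphi\,(n-T-1+i)}.\tag{1}$$
If $T/n\to\tau<1$, with constant $T$ allowed, then for fixed $s,t<T$,
$$(G^{-1})_{st}\to\mathbf 1_{s=t}\,(1-\tau)^{-t-1}\varphi^{-t}.$$

*Proof.* Apply Gram–Schmidt to the columns of $S$. This gives orthonormal vectors $o_j=S\pi_j$, where $\pi_j$ is supported on $\{0,\dots,j\}$ and $\pi_0=e_0$. Put $\Gamma_j=\sum_{i\le j}\pi_i\pi_i^\top$ and $\Gamma_{-1}=0$. Then $G^{-1}=\Gamma_{T-1}$.

Given $w,Wo_0,\dots,Wo_{j-1}$, the vector $Wo_j=SJ\pi_j$ is $\mathcal N(0,\varphi I/n)$. Therefore
$$\pi_{j+1}=\chi_j^{-1}\Big(\sqrt{n/\varphi}\,J\pi_j-\sum_{i\le j}g_{ij}\pi_i\Big),\tag{2}$$
where the $g_{ij}$ are standard normal, $\chi_j^2$ is chi-squared with $n-j-1$ degrees of freedom, and all are independent. It follows that
$$\Gamma_{j+1}-\Gamma_j=\frac{\Gamma_j+(n/\varphi)J(\Gamma_j-\Gamma_{j-1})J^\top}{n-j-3}+\eta_{j+1},\tag{3}$$
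with martingale differences $\eta_j$.

*Mean.* By (3), $\mathbb E\Gamma_j$ is diagonal. With $m=n-j-2$, its entries satisfy
$$(m-1)c_{j+1}(t)-m\,c_j(t)=(n/\varphi)\,[c_j(t-1)-c_{j-1}(t-1)],$$
where $c_j(t)=0$ unless $0\le t\le j$. Write $(m)_k=m(m+1)\cdots(m+k-1)$. The solution is
$$c_j(t)=(n/\varphi)^t(n-2)/(m)_{t+1}.$$
Indeed, for $j\ge t$ both sides equal $(n/\varphi)^t(n-2)[1/(m)_t-1/(m+1)_t]$. The initial conditions $c_0(0)=1$ and $(n-t-2)c_t(t)=(n/\varphi)c_{t-1}(t-1)$ also hold. This proves (1).

*Fluctuations.* Let $\tau<1$, and allow constants to depend on $s,t$. Put $r_j(t)=\|\pi_j(t)\|_{L^4}^2$. Since $\mathbb E\chi_j^{-4}=O(n^{-2})$, equation (2) gives
$$r_{j+1}(t)\le Cr_j(t-1)+\frac Cn\sum_{i\le j}r_i(t).$$
Gronwall's inequality and induction on $t$ yield $\sum_jr_j(t)\le C$, and then $r_j(t)\le C/n$ for $j>t$. Also, $\pi_t(t)^2=\prod_{j<t}n/(\varphi\chi_j^2)$ has variance $O(1/n)$. Consequently
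$$\sum_j\mathbb E\,\eta_j(s,t)^2\le\sum_j\operatorname{Var}\big(\pi_j(s)\pi_j(t)\big)=O(1/n).$$

Let $d_j(s,t)$ be the standard deviation of $\Gamma_j(s,t)$. Center (3) and sum over $j$. The weights $n/(n-j-3)$ are bounded and monotone, so summation by parts gives
$$d_j(s,t)\le\frac Cn\sum_{i<j}d_i(s,t)+C\max_i d_i(s-1,t-1)+Cn^{-1/2}.$$
Gronwall's inequality and induction on $\min(s,t)$ give $d_j(s,t)=O(n^{-1/2})$. ∎

### A.2 The stable quotient

Let $O_r$ consist of the columns of $O$ belonging to eigenvalues of modulus below $r$. Set $G_r=S^\top O_rO_r^\top S$, so that $G_r\preceq G$.

Part (a) below is a finite-matrix counterpart of the Dykema–Haagerup description of invariant subspaces of the circular operator [10]. We prove it with a product formula of Chalker–Mehlig type [11].

**Lemma 2.** (a) For $0<r<\min(1,\sqrt\varphi)$, we have $G_r\to K_r:=\operatorname{diag}(r^{2t+2}/\varphi)$ in trace norm.

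(b) Let $1<\rho<R<\sqrt\varphi$, and let $W_+$ be the leading block of $D+U$ belonging to moduli above $R$. W.h.p., $\mathbb E[\|W_+^{-d}\|_F^2\mid D]\le Cn\rho^{-2d}$ for all $d\ge1$.

*Proof.* Let $Y$ be a principal submatrix of $D+U$ made of consecutive blocks. Expand $(z-Y)^{-1}$ as a sum over increasing paths of block indices. Given $D$, distinct paths are uncorrelated, and $\mathbb E\,U_{ij}XU_{ij}^\top=(\varphi/n)(\operatorname{tr}X)I$ for fixed $X$. Summing over paths gives
$$\mathbb E\big[\operatorname{tr}(z-Y)^{-1}(\zeta-Y^\top)^{-1}\mid D\big]=\frac n\varphi\Big[\prod_i\Big(1+\frac\varphi n\operatorname{tr}(z-D_i)^{-1}(\zeta-D_i^\top)^{-1}\Big)-1\Big].\tag{4}$$

For $Y=W_+$, $|z|=\rho$ and $\zeta=\bar z$, each factor is $1+O(1/n)$. Parseval's identity then gives (b).

For (a), let $Y$ be the trailing block belonging to moduli below $r$, and take $|z|=|\zeta|=\rho\in(r,1)$. By (F1) and (F3), the product in (4) converges uniformly to
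$$\exp\Big(\frac1\pi\int_{|\omega|<r}\frac{d^2\omega}{(z-\omega)(\zeta-\bar\omega)}\Big)=\exp\sum_{k\ge1}\frac1k\Big(\frac{r^2}{z\zeta}\Big)^k=\frac1{1-r^2/(z\zeta)}.$$
Extracting coefficients shows that
$$\tfrac1n\mathbb E[\operatorname{tr}Y^t(Y^s)^\top\mid D]\to(K_r)_{st}.$$
By Parseval's identity, w.h.p. $\frac1n\mathbb E[\|Y^t\|_F^2\mid D]\le C\rho^{2t}$ for all $t$.

Since $O_r^\top W=YO_r^\top$, we have $(G_r)_{st}=\langle Y^sO_r^\top w,\,Y^tO_r^\top w\rangle$. The vector $O^\top w$ is uniform and independent of $(D,U)$, and $\|U\|$ has bounded moments. Hence $(G_r)_{st}-\frac1n\operatorname{tr}Y^t(Y^s)^\top\to0$. By the Gaussian Poincaré inequality, this normalized trace has conditional variance $O(n^{-2})$.

Thus $G_r\to K_r$ entrywise. Positivity and the tail bound $\mathbb E[\sum_{t\ge d}(G_r)_{tt}\mid D]\le C\rho^{2d}$ give convergence in trace norm. ∎

### A.3 The oldest inputs

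We use logarithmic potentials, as in the analysis of Krylov methods [12]. Functions on the unit disc carry the $H^2$ norm, which is the $\ell^2$ norm of their Taylor coefficients.

Let $B(z)=\prod_{j\le k}(z-\zeta_j)/(1-\bar\zeta_jz)$, with all $|\zeta_j|\le r_0<1$. Suppose that $\frac1n\sum_j\delta_{\zeta_j}$ converges to a rotation-invariant measure $\nu$ of mass $a'$. For fixed $\rho\in(r_0,1)$, averaging over angles gives $|B|=\rho^{a'n+o(n)}$ uniformly on $|z|=\rho$. Parseval's identity on that circle gives, for $a<a'$ and every $g\in H^2$,
$$\sum_{j<an}|(Bg)_j|^2\le\rho^{2(a'-a)n+o(n)}\|g\|^2\le e^{-cn}\|Bg\|^2.\tag{5}$$

**Lemma 3.** Let $0<a<p$. W.h.p., for all $q\in\mathbb R^T$,
$$\|\Pi_aq\|\le e^{-cn}(\|q\|+\|Sq\|).$$

*Proof.* Write $q(z)=\sum_tq_tz^t$. If $l$ is a unit left eigenvector of $W$ with eigenvalue $\omega$, then $l^*Sq=q(\omega)\,l^*w$. Since $\mathbb P(|l^*w|<n^{-2}\mid W)\le Cn^{-3/2}$, w.h.p.
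$$|q(\omega)|\le n^2\|Sq\|\quad\text{for every eigenvalue }\omega\text{ and every }q.\tag{6}$$

Choose $R>1$ with $a':=1-R^2/\varphi\in(a,p)$. Let $\zeta_1,\dots,\zeta_k$ be the reciprocals of the eigenvalues of modulus above $R$. By (F1), they satisfy the hypotheses of (5). We claim that, uniformly in $i$,
$$|B'(\zeta_i)|=\frac{\prod_{j\ne i}|\zeta_i-\zeta_j|}{\prod_j|1-\bar\zeta_j\zeta_i|}\ge|\zeta_i|^ke^{-o(n)}.\tag{7}$$

The denominator is $e^{o(n)}$ by rotation invariance of $\nu$. For the numerator, fix $\varepsilon>0$. Weak convergence and equicontinuity give
$$\frac1n\sum_{j\ne i}\log\max(|\zeta_i-\zeta_j|,\varepsilon)\ge\int\log|\zeta_i-\zeta|\,d\nu(\zeta)-o(1)\ge a'\log|\zeta_i|-o(1).$$
The last step holds because the angular average of $\log|\zeta_i-\zeta|$ is $\log\max(|\zeta_i|,|\zeta|)$. Inversion is bi-Lipschitz on $R\le|\omega|\le3\sqrt\varphi$. By (F1) and (F2), removing the truncation therefore costs at most
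$$\int_{cn^{-10}}^\varepsilon(Cs^2+n^{-1/4})\frac{ds}s\le C\varepsilon^2+o(1).$$
Letting $\varepsilon\downarrow0$ proves (7).

Now reverse the polynomial by setting $f(z)=z^{T-1}q(1/z)$. Its first coefficients are the oldest coordinates of $q$. Define the interpolant
$$f_0(z)=\sum_i\frac{f(\zeta_i)}{B'(\zeta_i)}\,\frac{B(z)}{z-\zeta_i}.$$
Each function $B/(z-\zeta_i)$ has bounded norm. By (6), $|f(\zeta_i)|\le n^2|\zeta_i|^{T-1}\|Sq\|$. Since $k/n\to a'<\tau$, estimate (7) gives
$$\|f_0\|\le e^{o(n)}R^{-(T-1-k)}\|Sq\|\le e^{-cn}\|Sq\|.$$
Finally, $f-f_0$ vanishes at every $\zeta_i$, so it equals $Bg$ for some $g\in H^2$. Applying (5) to it proves the lemma. ∎

### A.4 Conclusion

*Proof of Theorem 1(i).* Lemma 3 gives $\Pi_a\preceq Ce^{-2cn}(G+\kappa)$. Since $I-M_\kappa=\kappa(G+\kappa)^{-1}$, the operator norm bound follows.

The matrix $G-G_r$ has rank at most $n(1-r^2/\varphi)+o(n)$. By Weyl's inequalities,
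$$\operatorname{tr}M_\kappa\le n(1-r^2/\varphi)+o(n)+\kappa^{-1}\operatorname{tr}G_r .$$
Use Lemma 2(a), let $r\uparrow\min(1,\sqrt\varphi)$, and note also that $\operatorname{tr}M_\kappa\le T$. This gives $\operatorname{tr}M_\kappa\le pn+o(n)$, which settles the case $p=0$.

For $0<a<p$, we have $\operatorname{tr}M_\kappa\ge\operatorname{tr}(M_\kappa\Pi_a)=an-o(n)$, and
$$\|M_\kappa-\Pi_p\|_F^2\le\operatorname{tr}M_\kappa+pn-2\operatorname{tr}(M_\kappa\Pi_a)\le2(p-a)n+o(n).\tag{8}$$
Let $a\uparrow p$. ∎

*Proof of Theorem 1(ii).* First suppose $\tau<1-1/\varphi$, so that $\varphi(1-\tau)>1$. By (1), $\mathbb E(G^{-1})_{tt}\le C\rho^t$ for some $\rho<1$. Lemma 1 then gives $G^{-1}\to K^{-1}$ in trace norm. The claim follows from $(G+\kappa)^{-1}=G^{-1}(I+\kappa G^{-1})^{-1}$.

In the remaining cases, $p=(1-1/\varphi)_+$. For finitely supported $v$, consider
$$Q_T=v^\top(G+\kappa)^{-1}v=\max_{q\in\mathbb R^T}\{2v^\top q-\|Sq\|^2-\kappa\|q\|^2\}.$$
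This is nondecreasing in $T$. Write $Q=v^\top(K+\kappa)^{-1}v$.

For an upper bound, $Q_T\le v^\top(G_r+\kappa)^{-1}v\to v^\top(K_r+\kappa)^{-1}v$. The last expression tends to $Q$ as $r\uparrow\min(1,\sqrt\varphi)$.

For a lower bound when $\varphi>1$, replace $T$ by $\lfloor\tau'n\rfloor$, apply the first case, and let $\tau'\uparrow p$. When $\varphi\le1$, replace $T$ by a constant covering the support of $v$, and apply Lemma 1. In both cases, $Q_T\ge Q-o(1)$.

Thus $Q_T\to Q$ for every $\kappa>0$. These functions are smooth and convex in $\kappa$, so their derivatives converge too. That is, $\|(G+\kappa)^{-1}v\|\to\|(K+\kappa)^{-1}v\|$. Polarization gives weak convergence, and norm convergence follows. The resolvents have norm at most $1/\kappa$, so the result extends to all $v\in\ell^2$. ∎

*Proof of Proposition 1.* Let $Sq=0$. Lemma 3 gives $\|\Pi_aq\|\le e^{-cn}\|q\|$ for $a<1-1/\varphi$. By (6), $q$ vanishes at every eigenvalue. Apply (5) with the eigenvalues of modulus below $r$ as zeros, where $r<1$ is close to one. This gives $\|\Pi'_aq\|\le e^{-cn}\|q\|$ for $a<1/\varphi$.

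The matrix $I-M_0$ projects onto $\ker S$, and $\operatorname{tr}M_0\le n$. The two windows are disjoint because $\tau>1$. The computation (8), applied to their union, finishes the proof. ∎

## Appendix B. Proofs of Theorem 2 and the Corollaries

### B.1 Separation of the large singular values

Let $s_1\ge s_2\ge\cdots$ be the singular values of $S$.

**Lemma 4.** If $0<a<a'<p$, then $s_{\lfloor an\rfloor}\to\infty$ and $s_{\lfloor a'n\rfloor}/s_{\lfloor an\rfloor}\to0$.

*Proof.* The first claim follows from Lemma 3, applied on the range of $\Pi_a$.

For the second, put $\varepsilon=(a'-a)/3$. Choose $r<1<R<\sqrt\varphi$ so that w.h.p. at most $\varepsilon n$ eigenvalues have modulus in $[r,R]$. Split $O^\top Sq=(x_1,x_2,x_3)$ according to moduli above $R$, in $[r,R]$, and below $r$. By Lemma 2(a), w.h.p. $\|x_3\|\le C\|q\|$ for all $q$.

Fix $\delta>0$. By Lemma 2(b) and Markov's inequality, there is a constant $d$ such that, with probability at least $1-\delta-o(1)$, at most $\varepsilon n$ singular values of $W_+^d$ are below $1/\delta$. Impose four linear conditions on $q$:

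- Its last $d$ coordinates vanish, so that $SJ^dq=W^dSq$.
- $J^dq$ is orthogonal to the first $\lfloor an\rfloor$ right singular vectors of $S$.
- $x_2=0$.
- $x_1$ is orthogonal to the right singular vectors of $W_+^d$ with singular value below $1/\delta$.

The total codimension is less than $\lfloor a'n\rfloor$ for large $n$. For such $q$, block triangularity gives
$$\|x_1\|\le\delta\|W_+^dx_1\|\le\delta\big(s_{\lfloor an\rfloor}\|q\|+\|W\|^d\|x_3\|\big).$$
By the min–max principle, $s_{\lfloor a'n\rfloor}\le\delta s_{\lfloor an\rfloor}+C_\delta$. Since $\delta$ is arbitrary, the claim follows. ∎

### B.2 Reduction to diagonal ridge regression

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma_T^{1/2}G\Sigma_T^{1/2}$, so that $cs_j^2\le\mu_j\le Cs_j^2$. Theorem 1(i) gives $\operatorname{tr}(M_1-M_1^2)=o(n)$ and $\operatorname{tr}M_1=pn+o(n)$. Hence
$$\frac1N\sum_j\frac{\mu_j}{(1+\mu_j)^2}\to0,\qquad\frac1N\#\{j:\mu_j>1\}\to\alpha.\tag{9}$$
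By passing to almost surely convergent subsequences, we may treat the reservoir as deterministic.

Let $\beta_j$ be the coordinates of $\Sigma_T^{1/2}\theta_*$ in the corresponding eigenbasis. In this basis, the whitened design matrix $\Xi$ has independent columns $\xi_j\sim\mathcal N(0,I_N)$. Put
$$A=N\lambda I+\sum_j\mu_j\xi_j\xi_j^\top,\qquad L=\operatorname{diag}(\mu)\,\Xi^\top A^{-1}.$$
Then $\mathcal V=\sigma^2\mathbb E\|L\|_F^2$ and $\mathcal B^2=\mathbb E\|(I-L\Xi)\beta\|^2$.

Invariance under $\xi_j\mapsto-\xi_j$ removes the cross terms in the bias. The Sherman–Morrison formula then gives
$$\mathcal B^2=\sum_j\beta_j^2\;\mathbb E\,\frac{1+\|L_{-j}\xi_j\|^2}{(1+\mu_j\psi_j)^2},\qquad\psi_j=\xi_j^\top A_{-j}^{-1}\xi_j,\tag{10}$$
where the subscript $-j$ means that feature $j$ is deleted.

For an integer $h$, let $X=[\xi_1,\dots,\xi_h]$, and let $L_h$ be the first $h$ rows of $L$. Define
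$$F=N\lambda A^{-1},\qquad\Delta=(N\lambda)^{-1}\sum_{j>h}\mu_j\xi_j\xi_j^\top.$$
Then $0\preceq F\preceq I$ and
$$XL_h=I-F-\Delta F.\tag{11}$$

By (9), we can choose $\Lambda\to\infty$ so slowly that $h_0=\#\{\mu_j>\Lambda\}$ satisfies $h_0/N\to\alpha$ and $\sum_{j>h_0}(\mu_j+\mu_j^2)=o(N)$. For $h\ge h_0$, Gaussian moments give
$$\mathbb E\operatorname{tr}\Delta=o(N),\qquad\mathbb E\|\Delta\|_F^2=o(N).\tag{12}$$

### B.3 The case $\alpha<1$

Take $h=h_0$, and write $X^+$ for the pseudoinverse. The inverse Wishart moments are
$$\mathbb E\operatorname{tr}(X^\top X)^{-1}=\frac h{N-h-1},\qquad\mathbb E\operatorname{tr}(X^\top X)^{-2}=O(1/N).$$

*Variance.* By (11), $L_h=X^+-X^+F-X^+\Delta F$. Since $F^2\preceq F\preceq(I+\Lambda XX^\top/N\lambda)^{-1}$,
$$\mathbb E\|X^+F\|_F^2\le\frac{N\lambda}\Lambda\,\mathbb E\operatorname{tr}(X^\top X)^{-2}\to0 .$$
The matrix $\Delta$ is independent of $X$ and has a rotation-invariant law, so
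$$\mathbb E\|X^+\Delta F\|_F^2\le\mathbb E\|X^+\|_F^2\cdot\mathbb E\|\Delta\|_F^2/N\to0.$$
The remaining rows of $L$ have total expected squared norm at most $\sum_{j>h}\mu_j^2/(N\lambda^2)\to0$. Hence
$$\mathbb E\Big\|L-\begin{pmatrix}X^+\\0\end{pmatrix}\Big\|_F^2\to0,\tag{13}$$
and $\mathcal V\to\sigma^2\alpha/(1-\alpha)$.

*Bias.* For a unit vector $x$ orthogonal to the columns of $X$, we have $x^\top Fx\ge1/(x^\top F^{-1}x)\ge1-x^\top\Delta x$. Together with the upper bound on $F$, this gives
$$N-h-\operatorname{tr}\Delta\le\operatorname{tr}F\le N-h+\frac{N\lambda}\Lambda\operatorname{tr}(X^\top X)^{-1}.\tag{14}$$

Estimates (12)–(14) hold uniformly after deleting any one feature. Therefore, uniformly in $j$,
$$\psi_j\to1/\kappa,\qquad\kappa:=\lambda/(1-\alpha).$$
Also, $\|L_{-j}\xi_j\|^2\to\alpha/(1-\alpha)$ in $L^1$, uniformly in $j$. This follows from (13) and the fact that, for an independent standard Gaussian $\xi$, $\|X^+\xi\|^2$ is a ratio of independent chi-squared variables with $h$ and $N-h+1$ degrees of freedom.

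The function $(1+\mu\psi)^{-2}$ is bounded and Lipschitz in $\log\psi$, uniformly in $\mu\ge0$. So (10) yields, for any bounded sequence of teachers,
$$\mathcal B^2=\frac{b_n(\kappa)}{1-\alpha}+o(1),\qquad b_n(\kappa):=\sum_j\frac{\kappa^2\beta_j^2}{(\kappa+\mu_j)^2}=\kappa^2\big\|\Sigma_T^{-1/2}(G+\kappa\Sigma_T^{-1})^{-1}\theta_*\big\|^2.\tag{15}$$

It remains to show that $b_n(\kappa)\to b(\kappa)$. The following argument applies to every $\kappa>0$ and every $\alpha$. Since $\Sigma_T\to\Sigma$ strongly and the inverses are uniformly bounded, $\Sigma_T^{-1}\to\Sigma^{-1}$ strongly. Put
$$v=(K+\kappa\Sigma^{-1})^{-1}\theta,\qquad v_n=(G+1)^{-1}\big((K+1)v\big)_{[T]}.$$
Theorem 1(ii) gives $v_n\to v$, and hence
$$(G+\kappa\Sigma_T^{-1})v_n=\big((K+1)v\big)_{[T]}-v_n+\kappa\Sigma_T^{-1}v_n\to\theta.$$
The matrices $(G+\kappa\Sigma_T^{-1})^{-1}$ are uniformly bounded, so $(G+\kappa\Sigma_T^{-1})^{-1}\theta_*\to v$. Therefore $b_n(\kappa)\to\kappa^2v^\top\Sigma^{-1}v=b(\kappa)$.

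### B.4 The case $\alpha\ge1$

Fix a small $\varepsilon>0$ and take $h=\lfloor(1+2\varepsilon)N\rfloor$. If necessary, append features with $\mu_j=0$, which does not change $\mathcal V$. The matrix $X$ now has full row rank, with $\|X^+\|_F^2\to1/(2\varepsilon)$ and $\|X^+\|=O(N^{-1/2})$ w.h.p. By (11),
$$\|L\|_F\ge\|X^+XL_h\|_F\ge\|X^+\|_F-\|X^+\|\,\|F+\Delta F\|_F.$$
It suffices to show that $\|F+\Delta F\|_F^2=o(N)$ in probability. Then $\liminf\mathcal V\ge\sigma^2/(2\varepsilon)$ for all small $\varepsilon$.

If $\alpha=1$, then eventually $h\ge h_0$, so (12) applies. The upper bound in (14), used with the first $\lfloor(1-\delta)N\rfloor$ features, gives $\|F\|_F^2\le\operatorname{tr}F\le\delta N+o(N)$ for every $\delta>0$. This proves the required estimate.

If $\alpha>1$, take $1+2\varepsilon<\alpha$ and $h'=\lfloor(1+\varepsilon)N\rfloor$. At most $n$ of the $\mu_j$ are nonzero. Standard Gaussian singular value bounds give, w.h.p.,
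$$A\succeq cN\mu_{h'}I,\qquad N\lambda\|I+\Delta\|\le CN(\lambda+\mu_h).$$
By Lemma 4, $\|F+\Delta F\|\le C(\lambda+\mu_h)/\mu_{h'}\to0$. This completes the proof of Theorem 2. ∎

### B.5 The corollaries

*Proof of Corollary 1.* Substitute $K=I/\varphi$ in Theorem 2. With the extra component, (15) holds with $b_n(\kappa)=\|(I-M_\kappa)(\theta_*+\vartheta)\|^2$. The cross term has second moment $O(1/n)$. Moreover, by Theorem 1(i),
$$\mathbb E_\vartheta\|(M_\kappa-\Pi_p)\vartheta\|^2\le\frac Cn\|M_\kappa-\Pi_p\|_F^2\to0 .\qquad∎$$

*Proof of Corollary 2.* For the upper bound, either let $\lambda\to\infty$ at fixed $n$, or apply Theorem 2 with a small fixed $\lambda$.

For the lower bound, fix $\lambda_0>0$. The quantity $\|L\|_F^2=\operatorname{tr}\big(A^{-2}\sum_j\mu_j^2\xi_j\xi_j^\top\big)$ is nonincreasing in $\lambda$. Thus
$$\inf_{\lambda\le\lambda_0}\mathcal R(\lambda)\ge\sigma^2+\mathcal V(\lambda_0)\to\frac{\sigma^2}{(1-\alpha)_+}.$$
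Since $\mathbb E\psi_j\le1/\lambda$, Jensen's inequality in (10) gives $\mathcal B^2\ge b_n(\lambda)$. Thus
$$\inf_{\lambda\ge\lambda_0}\mathcal R(\lambda)\ge\sigma^2+b_n(\lambda_0)\to\sigma^2+b(\lambda_0).$$
Let $\lambda_0\to\infty$. ∎

## References

[1] Y. Moahker, M. Tiomoko, C. Louart, Z. Liao, "A random matrix perspective of echo state networks: From precise bias–variance characterization to optimal regularization," arXiv:2509.22011, 2025.

[2] H. Jaeger, "The 'echo state' approach to analysing and training recurrent neural networks," GMD Report 148, 2001.

[3] R. Couillet, G. Wainrib, H. Sevi, H. Tiomoko Ali, "The asymptotic performance of linear echo state neural networks," *JMLR* 17, 2016.

[4] S. Malacarne, A. Ceni, C. Gallicchio, "Free-probability kernels for zero-rollout hyperparameter selection in reservoir computing," arXiv:2608.20998, 2026.

[5] N. Bar et al., "Revisiting Glorot initialization for long-range linear recurrences," 2025.

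[6] M. Seleznova, "How long does infinite width last? Signal propagation in long-range linear recurrences," arXiv:2605.05113, 2026.

[7] G. Ballarin, L. Grigoryeva, J.-P. Ortega, "Memory of recurrent networks: Do we compute it right?" arXiv:2305.01457, 2023.

[8] T. Morita, "Emergence of the primacy effect in structured state-space models," 2025.

[9] T. Chen, A. Greenbaum, T. Trogdon, "GMRES, pseudospectra, and Crouzeix's conjecture for shifted and scaled Ginibre matrices," arXiv:2303.02042, 2023.

[10] K. Dykema, U. Haagerup, "Invariant subspaces of Voiculescu's circular operator," *Geom. Funct. Anal.* 11, 2001.

[11] J. T. Chalker, B. Mehlig, "Eigenvector statistics in non-Hermitian random matrix ensembles," *Phys. Rev. Lett.* 81, 1998.

[12] B. Beckermann, A. B. J. Kuijlaars, "Superlinear convergence of conjugate gradients," *SIAM J. Numer. Anal.* 39, 2001.

[13] T. Hastie, A. Montanari, S. Rosset, R. J. Tibshirani, "Surprises in high-dimensional ridgeless least squares interpolation," *Ann. Statist.* 50, 2022.

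[14] F. Götze, J. Jalowy, "Rate of convergence to the circular law via smoothing inequalities for log-potentials," arXiv:1807.00489.

[15] K. Luh, S. O'Rourke, "Eigenvectors and controllability of non-Hermitian random matrices and directed graphs," arXiv:2004.10543.

[16] A. Edelman, "The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law," *J. Multivariate Anal.* 60, 1997.
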